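# A SHORT PROOF OF STABILITY FOR THE MODIFIED SMITH PREDICTOR

Claude

*Autonomous unpublished manuscript*

The paper gives a short proof of the theorem of Pyrkin and Kalinin on the Smith predictor with a periodically reset correction. The plant is linear, with known matrices and a known constant input delay. The closed loop is globally exponentially stable if the matrices $A+BK$ and $A-L$ are Hurwitz, the spectral abscissas of $A$ and $A-L$ have a negative sum, and the reset period is long enough. The proof rests on one fact: starting one delay after a reset, and until the next reset, the correction equals the true prediction error. No matrix integral has to be evaluated and no Lyapunov function is needed.

# КОРОТКОЕ ДОКАЗАТЕЛЬСТВО УСТОЙЧИВОСТИ ДЛЯ МОДИФИЦИРОВАННОГО ПРЕДИКТОРА СМИТА

Дано короткое доказательство теоремы Пыркина и Калинина о предикторе Смита с периодически сбрасываемой коррекцией для линейного объекта с известными матрицами и известным постоянным запаздыванием. Замкнутая система глобально экспоненциально устойчива, если матрицы $A+BK$ и $A-L$ гурвицевы, сумма спектральных абсцисс матриц $A$ и $A-L$ отрицательна, а период сброса достаточно велик.

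**Keywords:** input delay, Smith predictor, prediction error, integrator reset, exponential stability.

## Introduction

A delay in the input can destabilize an otherwise sound feedback loop. Smith [1] compensated for it by running a model of the plant inside the controller. The modes of that model remain in the closed loop, so the classical scheme requires a stable plant. The predictors of [2–4] cover unstable plants, but they contain an integral of the past input. Generating this integral by a differential equation brings the unstable modes back as hidden dynamics.

One remedy is to reset part of the controller periodically. This was done by Mondié, Lozano and Collado [5] and, with an observer of the hidden dynamics, by Nikiforov and Gerasimov [6]. Pyrkin and Kalinin [7] then proposed a particularly economical controller, a Smith predictor with one correcting term and one reset integrator, and proved that it is exponentially stabilizing.

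Their proof is the only one known to us for this controller. It builds a four-block model of the closed loop and writes an auxiliary signal as a convolution over the whole past. It then splits the convolution at the jumps of the integrand and evaluates it by a lemma on matrix integrals. The resulting recurrence is put in block companion form and studied with a quadratic Lyapunov function.

The present paper proves the same theorem without these steps. We compare the prediction with the future state, as is customary for observer-based predictors (see, e.g., [8]). The prediction error and the correcting term then satisfy two identities with the same right-hand side, on time intervals shifted by the delay. These identities solve the error equations over one period, and a scalar induction gives the decay.

The controller, the theorem and the recurrence (14) below are due to [7]. Our prediction error is a time shift of the signal $\xi$ used there, and the two identities are implicit in formulas (7) and (13)–(15) of that paper. Our contribution is the direct route from the identities to stability. No result of [7] is assumed. The argument also gives an explicit sufficient test for the reset period and an estimate that is uniform in the initial data.

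## Problem statement

The plant is
$$\dot x(t)=Ax(t)+Bu(t-D),\qquad t\ge 0. \tag{1}$$
The state $x(t)\in\mathbb R^n$ is measured, and the matrices $A$, $B$ and the constant delay $D\ge0$ are known. The task is to show that the controller of [7] makes all variables of the closed loop decay exponentially, at a common rate and in proportion to the size of the initial data.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\alpha(M)$ for the spectral abscissa of $M$, that is, the largest real part of its eigenvalues.

## Control law with a predictor

The controller of [7], with reset period $T>D$, is
$$u(t)=Kx(t)+K\psi(t), \tag{2}$$
$$\dot\psi(t)=A\psi(t)+Bu(t)-Bu(t-D)+L\zeta(t), \tag{3}$$
$$\zeta(t)=e^{AD}\,[x(t)-x(t-D)-\psi(t-D)+\varepsilon(t-D)]-\varepsilon(t), \tag{4}$$
$$\dot\varepsilon(t)=A\varepsilon(t)+L\zeta(t),\qquad \varepsilon(mT)=0,\quad m=0,1,2,\dots \tag{5}$$
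For $t\ge0$ the signals $x$ and $\psi$ are continuous, and $\varepsilon$ is continuous on each period $[mT,(m+1)T)$.

Put $F=A+BK$ and $H=A-L$. The conditions on the gains are
$$\alpha(F)<0,\qquad \alpha(H)<0,\qquad \alpha(H)+\alpha(A)<0. \tag{6}$$
These are the conditions of [7], where the third is imposed in the proof of Lemma 2. A suitable $K$ exists if $(A,B)$ is controllable, and $L=\ell I$ is suitable for all large $\ell$.

The initial data are $x(0)$, $\psi(0)$ and bounded piecewise continuous histories of $x,\psi,\varepsilon,u$ on $[-D,0)$. Let $r$ be the supremum of their norms, and put $S=|x|+|\psi|+|\varepsilon|+|\zeta|+|u|$. Below, $C$ denotes constants that may depend on the plant and the controller, including $T$, but not on $t$, $m$ or the initial data.

After substitution of (2) and (4), the closed loop is a linear system with delayed terms, and a reset never increases $|\varepsilon|$. The method of steps therefore gives a unique solution for all $t\ge0$, with
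$$S(t)\le Cr,\qquad 0\le t\le T+D. \tag{7}$$
*Global exponential stability* means that, for some $\lambda>0$ independent of the initial data,
$$S(t)\le Cr\,e^{-\lambda t},\qquad t\ge0. \tag{8}$$
Starting at a reset instant loses no generality. The system is $T$-periodic, and a bound of the form (7) carries any other start to the next reset.

Introduce the prediction and its error,
$$p(t)=x(t)+\psi(t),\qquad \eta(t)=x(t+D)-p(t),\qquad \eta_m=\eta(mT).$$
Both $p$ and $\eta$ are continuous for $t\ge0$. Adding (1) and (3) gives
$$\dot p=Ap+Bu+L\zeta=Fp+L\zeta. \tag{9}$$
Subtracting this from (1) taken at time $t+D$ gives
$$\dot\eta=A\eta-L\zeta. \tag{10}$$

By (5) and (10), the sum $\eta+\varepsilon$ solves $\dot y=Ay$ on each period, and it equals $\eta_m$ at $t=mT$. Hence, for $m\ge0$,
$$\eta(t)+\varepsilon(t)=e^{A(t-mT)}\eta_m,\qquad mT\le t<(m+1)T. \tag{11}$$
For $t\ge D$, definition (4) reads $\zeta(t)+\varepsilon(t)=e^{AD}[\eta(t-D)+\varepsilon(t-D)]$. Substituting (11), we obtain
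$$\zeta(t)+\varepsilon(t)=e^{A(t-mT)}\eta_m,\qquad mT+D\le t<(m+1)T+D. \tag{12}$$

## Main result

Identities (11) and (12) determine the correcting term over a whole period.

**Lemma.** For any gains $K$, $L$, any $T>D$ and all $m\ge1$,
$$\zeta(mT+s)=\begin{cases}e^{Hs}e^{AT}\eta_{m-1}, & 0\le s<D,\\ e^{H(s-T)}\eta_{m+1}, & D\le s<T,\end{cases} \tag{13}$$
$$\eta_{m+1}=e^{H(T-D)}\left[e^{AD}\eta_m-\left(e^{AD}-e^{HD}\right)e^{AT}\eta_{m-1}\right]. \tag{14}$$

**Proof of the lemma.** Put $t=mT+s$ and $v=e^{AT}\eta_{m-1}$.

For $0\le s<D$, identity (12) with index $m-1$ gives $\zeta+\varepsilon=e^{As}v$. By (5),
$$\dot\zeta=A(\zeta+\varepsilon)-\dot\varepsilon=H\zeta,\qquad \zeta(mT)=v.$$
Thus $\zeta=e^{Hs}v$ and $\varepsilon=(e^{As}-e^{Hs})v$. The formula for $\varepsilon$ also holds at $s=D$, by continuity (or by the reset, if $D=0$). So (11) gives
$$\eta(mT+D)=e^{AD}\eta_m-\left(e^{AD}-e^{HD}\right)v.$$

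For $D\le s<T$, both (11) and (12) apply with index $m$, so $\zeta=\eta$. Equation (10) becomes $\dot\eta=H\eta$. Since $\eta$ is continuous, this gives the second line of (13) and the equality $\eta_{m+1}=e^{H(T-D)}\eta(mT+D)$, which is (14). ∎

The norms of the two coefficients in (14) add up to at most
$$q(T)=\left\|e^{H(T-D)}\right\|\left(\left\|e^{AD}\right\|+\left\|e^{AD}-e^{HD}\right\|\left\|e^{AT}\right\|\right). \tag{15}$$

**Proposition.** Under conditions (6) there is $T_0>D$ such that the closed loop (1)–(5) is globally exponentially stable for every $T\ge T_0$. More precisely, it is globally exponentially stable whenever $F$ and $H$ are Hurwitz, $T>D$ and $q(T)<1$.

**Proof of the proposition.** For any square matrix $M$ and any $\delta>0$ we have $\|e^{Mt}\|=O\big(e^{(\alpha(M)+\delta)t}\big)$ as $t\to\infty$. Hence (6) implies $q(T)\to0$ as $T\to\infty$, and it suffices to prove the second assertion.

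Fix $T>D$ with $q=q(T)<1$, and put $\gamma=-(\ln q)/(2T)>0$. By (14), $|\eta_{m+1}|\le q\max\{|\eta_m|,|\eta_{m-1}|\}$. Induction and (7) give
$$|\eta_m|\le q^{\lfloor m/2\rfloor}\max\{|\eta_0|,|\eta_1|\}\le Cr\,e^{-\gamma mT}.$$

On the period $[mT,(m+1)T)$ with $m\ge1$, formula (13) bounds $\zeta$, then (12) bounds $\varepsilon$, and then (11) bounds $\eta$, each by $C\max\{|\eta_{m-1}|,|\eta_m|,|\eta_{m+1}|\}$. The period with $m=0$ is covered by (7). Therefore
$$|\zeta(t)|+|\varepsilon(t)|+|\eta(t)|\le Cr\,e^{-\gamma t},\qquad t\ge0.$$

Since $F$ is Hurwitz, we can choose $\lambda\in(0,\gamma]$ with $\|e^{Ft}\|\le Ce^{-2\lambda t}$ for $t\ge0$. Then (9) yields
$$|p(t)|\le Cr\,e^{-2\lambda t}+Cr\int_0^te^{-2\lambda(t-s)}e^{-\lambda s}\,ds\le Cr\,e^{-\lambda t}.$$
Finally, $x(t+D)=p(t)+\eta(t)$, $\psi=p-x$ and $u=Kp$. Together with (7) on $[0,D]$, this proves (8). ∎

## Numerical examples

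The examples are not used in the proof. The first applies test (15) to the data simulated in [7]:
$$A=\begin{bmatrix}0&1\\0.1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}-20&-30\end{bmatrix},\quad L=\begin{bmatrix}2&0.5\\3&0\end{bmatrix}.$$
The characteristic polynomials of $F$ and $H$ are $s^2+30s+19.9$ and $s^2+2s+1.45$, so both matrices are Hurwitz. With $\mu=\sqrt{0.1}$ and $\omega=\sqrt{0.45}$,
$$e^{At}=I\cosh\mu t+A\,\frac{\sinh\mu t}{\mu},\qquad e^{Ht}=e^{-t}\left(I\cos\omega t+(H+I)\,\frac{\sin\omega t}{\omega}\right).$$
For $D=1$ and $T=5$, bounding each norm in (15) by the Frobenius norm gives
$$q<0.046\,(1.81+1.82\cdot8.22)<0.78.$$
For $D=3$ and $T=30$, the bounds $\|e^{Ht}\|\le6e^{-t}$ and $\|e^{At}\|\le3e^{0.32t}$ give $q<10^{-5}$. The proposition thus covers both cases simulated in [7].

The second example shows that the third condition in (6) cannot be omitted. Take $n=1$, $A=B=D=1$, $K=-2$ and $L=2$. Then $F=H=-1$ and $\alpha(H)+\alpha(A)=0$, and (14) becomes
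$$\eta_{m+1}=e^{2-T}\eta_m-(e^2-1)\,\eta_{m-1}.$$
For every $T>1$ the characteristic roots are complex conjugate, with modulus $\sqrt{e^2-1}>1$. The data $x(0)=1$, $\psi(0)=0$ with zero histories give $\eta_0=e-1\ne0$. Hence $\eta_m$ is unbounded, and no period $T>D$ stabilizes this loop.

## Conclusion

Under conditions (6) and for all sufficiently long reset periods, the stability of the modified Smith predictor follows from the two identities (11) and (12). They also explain how the controller works. For a time $D$ after each reset, the correction still carries information from the previous period. For the remaining time $T-D$ it equals the true prediction error, which then obeys $\dot\eta=H\eta$. The inequality $q(T)<1$ guarantees that the decay in the second phase outweighs the error introduced in the first.
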